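# Scheduling unit-time jobs under fixed resource constraints: a complete complexity classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Scheduling; Resource constraints; Polymatroids; Convex optimization; Computational complexity

**Abstract.** Consider unit-time jobs, each with an integer release date, an integer deadline and one of a fixed number of types. The machines and resources are described by a fixed, finite, down-closed set $D$, which lists the combinations of job types that may share a time slot. We determine the complexity of deciding feasibility for every such $D$. The problem is polynomially solvable if $D$ is a direct product of *linear families*, which are unions of polymatroids whose ranks depend linearly on one integer parameter. In all other cases it is strongly NP-complete. In particular, unit-time multiprocessor tasks with time windows are hard to schedule on three processors. Błażewicz's problem becomes hard on two machines as soon as a second resource, or a requirement of two units, is allowed. For unit-time jobs with a fixed requirement matrix, we also classify the minimization of convex resource costs, where the number of machines and the cost functions belong to the input.

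## 1. Introduction

We study the following scheduling problem. There are $n$ jobs $J_1,\dots,J_n$ of unit length, and time is divided into unit slots. Job $J_j$ has a *type* in $\{1,\dots,\nu\}$. Its integer release date and deadline determine an interval of slots, its *window*. A schedule assigns every job to a slot of its window, and the *load* $\ell(t)\in\mathbb Z^\nu_{\ge0}$ counts the jobs of each type in slot $t$.

The machines and resources are described by an *environment*. This is a finite set $D\subset\mathbb Z^\nu_{\ge0}$ that contains the unit vectors and is down-closed: if $x\in D$ and $0\le y\le x$ is integral, then $y\in D$. A schedule is *feasible* if $\ell(t)\in D$ for all $t$. Parallel machines, renewable resources, multiprocessor tasks and batching all fit this description.

Błażewicz (1979) solved the case of parallel machines and one resource with requirements 0 or 1. Kis and Szögi (2024) expressed that case as a network flow, which also lets them minimize a convex function of the resource usage, and they went on to a model with a constant number of resource types. This raises the question of which environments are tractable at all.

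The flow approach extends to *polymatroids*. These are the sets $\{x\in\mathbb Z^\nu_{\ge0}: x(S)\le\rho(S)\text{ for all }S\}$, where the *rank function* $\rho$ is integral, non-decreasing and submodular, and $\rho(\emptyset)=0$. But polymatroids are not the whole answer. Tasks that need either one processor or all processors do not form a polymatroid, yet they can be scheduled in polynomial time (Baptiste and Schieber, 2003). The next definition covers both cases.

**Definition 1.** An environment $D$ is a *linear family* if there are an integer $q\ge0$, a partition of the types into *groups*, and for each group $G$ an integer $s_G$ and a set function $\rho_G$, with the following properties. For every *mode* $i\in\{0,\dots,q\}$, the values $\rho_G(S)+is_G$ for $\emptyset\ne S\subseteq G$, together with 0 for $S=\emptyset$, form a rank function. Moreover,

$$D=\bigcup_{i=0}^{q}\{x\in\mathbb Z^\nu_{\ge0}:\ x(S)\le\rho_G(S)+is_G\ \text{ for all groups }G\text{ and all }\emptyset\neq S\subseteq G\}.$$

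We consider two problems.

**Problem $U_1(D)$.** The environment $D$ is fixed. Given the jobs, decide whether a feasible schedule exists.

**Theorem 1.** *If $D$ is a direct product of linear families on disjoint sets of types, then $U_1(D)$ is solvable in polynomial time. For every other environment, $U_1(D)$ is strongly NP-complete.*

With two types, for instance, the tractable environments are those whose maximal vectors form an arithmetic progression. The algorithm is given in Section 4. In Section 5 we show that a finite *obstruction* makes the problem hard. In Section 6 we prove that an environment without obstructions is a product of linear families.

**Problem $U_2(\mu)$.** A non-negative integer matrix $\mu$ is fixed, and a job of type $k$ requires $\mu_{hk}$ units of resource $h$. Given the jobs, a number $m$ of machines and convex functions $f_h$ with $f_h(0)=0$, find a schedule with at most $m$ jobs per slot that minimizes

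$$\sum_t\sum_h f_h\Big(\sum_k\mu_{hk}\ell_k(t)\Big).$$

**Theorem 2.** *Suppose that the nonzero entries within each row of $\mu$ are equal, and that any two of the sets $\{k:\mu_{hk}>0\}$ are nested or disjoint. Then $U_2(\mu)$ is solvable in polynomial time. For every other $\mu$, it is strongly NP-hard to decide whether a schedule of cost 0 exists.*

Section 7 proves Theorem 2 and applies the classification to several classical problems.

## 2. Related work

Błażewicz et al. (1986) prove that unit-time jobs with release dates and deadlines are hard to schedule on two machines if either the requirements or the number of resources may grow with the input. The number of job types is then unbounded. For a fixed number of types, Brucker and Krämer (1996) give polynomial algorithms for several problems with release dates or with due dates. Theorem 1 concerns a fixed number of types when both are present.

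Baptiste and Schieber (2003) solve the problem with tasks of sizes 1 and $m$ by linear programming, and Dürr and Hurand (2011) reduce it to shortest paths. This settles $Pm|r_j,p_j=1,size_j|L_{\max}$ for $m=2$. To our knowledge, the problem has remained open for every fixed $m\ge3$. Bessiere et al. (2010) use difference constraints for two overlapping AllDifferent constraints with interval domains, which form another linear family. Our algorithm combines this technique with matroid intersection. Its restriction to job sets with a connected neighbourhood follows Kis and Szögi (2024).

Elffers and de Weerdt (2014) prove NP-completeness for one machine and two non-unit job lengths. They pass information through two stacks of nested windows, and our wires are based on that idea. Our reduction has the form of the edge orientation problems of Hearn and Demaine (2009). Obtaining fan-out from a failed exchange axiom is familiar from constraint satisfaction (Feder, 2001). For the complexity of other resource leveling problems with unit-time jobs, see Bendotti et al. (2024).

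## 3. Properties of environments

We identify a type with its unit vector, and write $|x|$ for the sum of the coordinates of $x$. For $x\in D$, let $D/x=\{y\ge0:x+y\in D\}$, and let $c_K(x)$ be the largest $c$ with $x+cK\in D$.

A type $K$ is *free* at $x$ if $x+K\in D$. Two free types $K$ and $C$, possibly equal, are *compatible* at $x$ if $x+K+C\in D$. Otherwise they *conflict* at $x$.

A *fork* $(x;A,A';B)$ consists of types $A,A'$ that are compatible at $x$ and a type $B$ that conflicts with both of them at $x$. We allow $A=A'$, while $B\ne A,A'$ holds automatically. A type that plays the role of $B$ in some fork is a *pivot*.

**Example 1.** Take two machines and a resource of capacity 2. Let types $A$ and $B$ require one and two units, respectively. Then $(0;A,A;B)$ is a fork. Nevertheless, $D$ is the linear family given by $x_A\le2i$ and $x_B\le1-i$ for $i\in\{0,1\}$. If we add a type that requires no resource at all, the problem becomes NP-complete (Corollary 1).

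**Lemma 1.** *Let $D$ be finite, nonempty and down-closed.*

*(a) If $D$ has no fork, then it is a polymatroid.*

*(b) If no type in a set $V$ conflicts at any point with a type outside $V$, then $D$ is the direct product of its restrictions to $V$ and to the complement of $V$.*

**Proof.** (a) Take sufficiently many copies of each type, and call a set of copies independent if its count vector is in $D$. As there is no fork, an independent set $I$ can be augmented from an independent set $J$ whenever $|I\setminus J|=1$ and $|J\setminus I|=2$. This property characterizes matroids among down-closed set systems (Schrijver, 2003, Chapter 39). The augmentation axiom then carries over to $D$.

(b) Otherwise there is a minimal vector $y+z\notin D$ such that $y\in D$ is supported in $V$ and $z\in D$ outside $V$. Removing one job from each of $y$ and $z$ gives a point at which the two removed types conflict. □

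## 4. A combinatorial approach for linear families

The factors of a direct product can be scheduled independently, so let $D$ be a linear family. A job with more than $n$ slots in its window can be moved to a slot among the first $n$ that contains no other job. We shorten the windows accordingly and delete the slots that lie in no window. This leaves $T\le n^2$ slots.

### 4.1. Problem formulation

We have to choose a mode $i_t$ for every slot $t$. For a set $X$ of jobs, let $N(X)$ be the union of their windows. Let $S_t(X)$ be the set of types of those jobs in $X$ whose windows contain $t$.

**Lemma 2.** *Given the modes, the jobs of a group $G$ can be scheduled if and only if*

$$s_G\sum_{t\in N(X)}i_t\ \ge\ |X|-\sum_{t\in N(X)}\rho_G(S_t(X))\tag{1}$$

*for every set $X$ of these jobs such that $N(X)$ is an interval. A schedule or a violating set can be found in polynomial time.*

**Proof.** Represent the polymatroid of each slot by a matroid on copies of the types, and form the direct sum over all slots. A job may use any copy of its type in any slot of its window. By Rado's theorem, an independent transversal exists if and only if, for every job set $X$, the copies available to $X$ have rank at least $|X|$. Matroid intersection finds a transversal or a violating set (Schrijver, 2003, Chapter 41).

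The rank in question is $\sum_{t\in N(X)}(\rho_G(S_t(X))+i_ts_G)$, which gives (1). If $X$ is split according to the maximal intervals of $N(X)$, both sides of (1) are additive. So a violating set has a violating part. □

### 4.2. Solution method

Each inequality (1) bounds the sum of the modes over an interval. It is therefore a difference constraint on the prefix sums of the modes. We generate these constraints as they are needed.

**Algorithm 1.**

1. For every interval $I$ of slots, set $l(I)=0$ and $u(I)=q|I|$.
2. By a shortest path computation, find integers $i_t$ with $l(I)\le\sum_{t\in I}i_t\le u(I)$ for all $I$. If there are none, report infeasibility.
3. Apply Lemma 2 to every group. If all groups are scheduled, stop.
4. Take a violated inequality (1). If $s_G=0$, report infeasibility. Otherwise divide by $s_G$, round, tighten $l(N(X))$ or $u(N(X))$ accordingly, and return to step 2.

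The modes of every feasible schedule satisfy all generated bounds. Each execution of step 4 decreases some $u(I)-l(I)$ by at least one, so there are $O(T^3)$ iterations. This proves the first part of Theorem 1.

## 5. Hardness of problem $U_1$

### 5.1. Blocks and wires

The notions of this subsection refer to a chosen fork $(x;A,A';B)$.

A *block* is a feasible instance on its own sequence of consecutive slots. A slot has *background* $y$ if the jobs counted by $y$ have that single slot as their window.

A *state* of a block is a schedule together with integers $a_t,b_t\ge0$ such that $\ell(t)+a_tA+b_tB\in D$ for every slot $t$. These integers count the *spare units* of types $A$ and $B$. A state is *$B$-maximal* if $\sum b_t$ is as large as possible. It is *optimal* if, subject to this, $\sum a_t$ is as large as possible. We denote the two totals of an optimal state of block $\Gamma$ by $N_B(\Gamma)$ and $N_A(\Gamma)$.

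A *condition* consists of a type $K\in\{A,B\}$, an integer threshold $\theta$, and an initial or final segment of the block. It is called a *left* or *right* condition accordingly. A state *meets* the condition if the segment contains at least $\theta$ spare units of type $K$, and *nearly meets* it if the segment contains at least $\theta-1$. The *mirror image* of a block is obtained by reversing time.

The *relay* is the block with two slots of background $x$ and one job of type $A'$ that may use either slot. It has two optimal states. In each, all spare $A$-units are in the slot of that job and all spare $B$-units are in the other slot. Both totals are positive. We give the relay the four conditions with a one-slot segment and threshold 1. One optimal state meets exactly the left $B$-condition and the right $A$-condition, and the other meets exactly the remaining two.

**Definition 2.** An *obstruction* is a block with three conditions such that

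1. a left and a right condition of the same type have disjoint segments;
2. any two of the conditions are met by a common optimal state;
3. no optimal state meets all three.

We will place blocks one after another and connect them by additional jobs.

**Lemma 3.** *Suppose that intervals of slots, any two of them nested or disjoint, are given with integer demands. One can construct jobs of type $K$ that fit into given spare $K$-units if and only if every interval contains at least as many units as its demand.*

**Proof.** Process the intervals from shortest to longest. For each interval $I$, add jobs with window $I$ until the number of added jobs with windows inside $I$ is at least its demand. Necessity is clear. Conversely, if all demands are satisfied, induction shows that each interval contains at least as many spare units as added jobs. The jobs can then be placed in the order in which they were added. □

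A *wire* of type $K$ joins a right $K$-condition of one block to a left $K$-condition of a later block. Let their thresholds be $\theta$ and $\theta'$. The interval of the wire consists of the two segments and all blocks between them. Its demand is

$$\theta+\theta'-1+\sum_{\Gamma\text{ between}}N_K(\Gamma).$$

Suppose that every block $\Gamma$ in between has exactly $N_K(\Gamma)$ spare $K$-units. Then the demand is satisfied only if one of the two conditions is met. It is satisfied whenever one is met and the other is nearly met.

### 5.2. Reduction from planar satisfiability

**Proposition 1.** *If some fork of $D$ has an obstruction, then $U_1(D)$ is strongly NP-complete.*

**Proof.** Membership in NP is clear. Planar satisfiability remains NP-complete when every clause has two or three literals, and every variable occurs twice with one sign and once with the other (Lichtenstein, 1982; Dahlhaus et al., 1994). We reduce from this problem.

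*Variables and clauses.* Lower the thresholds of the obstruction as long as property 3 remains true. By property 2 this process terminates. Afterwards, any two conditions can be met by an optimal state that nearly meets the third.

For each clause with three literals, take a copy of the obstruction, with one condition for each literal. For each variable, take a relay. Assign its left $B$-condition and right $A$-condition to the two occurrences of equal sign, and its right $B$-condition to the third occurrence. The optimal states of the relay then represent the truth values, and a condition is met exactly when its literal is true.

These blocks are the vertices of a plane graph $H$. For a clause with three literals, edges join its conditions to the conditions of the three occurrences. For a clause with two literals, one edge joins the conditions of the two occurrences. The formula is satisfiable if and only if optimal states can be chosen so that every edge has a met condition at one end. In that case the states can be chosen so that all conditions are nearly met as well.

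*Links.* A *link* is a block with two conditions such that no optimal state meets both, but each can be met by an optimal state that nearly meets the other. A relay with its two left conditions is a link, and so is a relay with its two right conditions.

We replace every edge of $H$ by a path of wires with links at its inner points. A path with $k$ links has $k+1$ wires, and the links supply at most $k$ met conditions. Hence one of the two end conditions must be met. Conversely, suppose that one end condition is met and the other is nearly met. All wires are then satisfied if every link meets the condition that faces away from the former end.

We need one more link. Call left $B$-conditions and right $A$-conditions *positive*, and the other two kinds *negative*. Select two conditions of the obstruction as follows:

- If all three are of the same kind, select two with the longest segments.
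- If exactly two are of the same kind, select these.
- Otherwise, select two of the same sign.

Enforce the third condition by giving its segment a demand equal to its threshold. This segment is contained in, or disjoint from, each selected segment of the same type. Under this demand the block behaves as a link $L$. By taking the mirror image if necessary, we may assume that both conditions of $L$ are positive.

*Layout.* Draw $H$ with polygonal edges, so that all vertices and bends have distinct abscissae. A bounded number of bends near each vertex ensures that the edges of left conditions arrive from the left, the edges of right conditions leave to the right, and on each side the $B$-edges lie above the $A$-edges. The cyclic order at a vertex causes no difficulty: all three conditions of a clause block are interchangeable, and so are two conditions of a variable block.

Sweep a vertical line from left to right, and append blocks to the instance along the way. Each crossing of the line with an edge corresponds to an *open* wire, whose first block has been placed and whose second has not. We keep a marker on the line. Open wires above it have type $B$, and those below it have type $A$. On both sides, wires nearer to the marker were opened later.

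A new block first closes the wires nearest to the marker with its left conditions, shorter segments first. It then opens wires next to the marker with its right conditions, longer segments first. By this rule and property 1, intervals of the same type are nested or disjoint.

At each event of the sweep, we move the marker to the event and append a block:

- Where two pieces of an edge begin, append a relay with its right conditions.
- Where two pieces end, append a relay with its left conditions.
- At a vertex, append the block of that vertex.

To move the marker up by one crossing, we must continue the nearest $B$-wire as an $A$-wire. If $L$ has a left $B$-condition and a right $A$-condition, append $L$. If it has two left $B$-conditions, append a relay with its right conditions and then $L$. If it has two right $A$-conditions, append $L$ and then a relay with its left conditions. The mirror image of this sequence moves the marker down.

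*Correctness.* For $K=A,B$, give the whole horizon the demand $\sum_\Gamma N_K(\Gamma)$, and add jobs for all demands by Lemma 3. The numbers of slots and jobs are polynomial in the size of the formula.

In a feasible schedule, regard the added jobs as spare units of the blocks. The total $B$-demand forces every block into a $B$-maximal state. The total $A$-demand then forces every state to be optimal. Hence every wire has a met condition, and the formula is satisfiable. Conversely, a satisfying assignment gives optimal states that satisfy all demands, and Lemma 3 turns them into a feasible schedule. □

### 5.3. Consequences of the absence of obstructions

From here to the end of Section 6, we assume that **no fork of $D$ has an obstruction**.

**Lemma 4.** *Let $B$ be a pivot. Let $\Gamma'$ arise from a block $\Gamma$ by adding one job whose window is the whole block. Suppose that $\Gamma'$ is feasible and $N_B(\Gamma')=N_B(\Gamma)$. Then every $B$-condition met by a $B$-maximal state of $\Gamma$ is also met by a $B$-maximal state of $\Gamma'$.*

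**Proof.** Choose a fork $(x;A,A';B)$, and suppose that a condition $R$ with threshold $\theta$ violates the claim. By symmetry, we may assume that $R$ is a left condition.

*Case 1: some optimal state of $\Gamma$ meets $R$.* Place three copies of $\Gamma$ in a row, and add the extra job with a window covering all three. In an optimal state, an arbitrary copy holds the job and is in an optimal state of $\Gamma'$. The other two are in arbitrary optimal states of $\Gamma$. Condition $R$ in the $i$th copy can be written as a left condition of the whole block, with threshold $(i-1)N_B(\Gamma)+\theta$. Any two of these conditions can be met, but the copy holding the job fails its condition. This is an obstruction.

*Case 2: no optimal state of $\Gamma$ meets $R$.* Lower $\theta$, if necessary, until some optimal state misses it by exactly one. Let $\alpha=N_A(\Gamma)$. Let $\alpha'<\alpha$ be the largest number of spare $A$-units in a $B$-maximal state that meets $R$. Form the sequence

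$$\bar\Gamma_1,\ \bar\Gamma_2,\ \Gamma_2,\ Z,\ \Gamma_1,$$

where $\Gamma_i$ is a copy of $\Gamma$, $\bar\Gamma_i$ is its mirror image, and $Z$ is a relay.

Add three $B$-wires: from $\bar\Gamma_2$ to $\Gamma_2$, from $\bar\Gamma_2$ to $Z$, and from $\bar\Gamma_1$ to $\Gamma_1$. They use $R$, its mirror image, and the left $B$-condition of $Z$. Their intervals are nested. Give the whole sequence the $B$-demand that forces all five parts to be $B$-maximal, and add jobs by Lemma 3. We regard the result as one block.

In each pair $\bar\Gamma_i,\Gamma_i$, one member meets its condition. So the pair has at most $\alpha+\alpha'$ spare $A$-units. Equality means that one member is *rich*, with $\alpha$ units, and the other is *poor*, with $\alpha'$ units. A rich member does not meet its condition, but can be chosen to nearly meet it.

Consequently, in an optimal state each pair has one rich and one poor member, and $Z$ is optimal. All combinations occur, subject to one restriction: if $\bar\Gamma_2$ is rich, then the first slot of $Z$ has no spare $A$-unit. Now consider three $A$-conditions:

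- The segment $\bar\Gamma_1,\bar\Gamma_2$ has at least $2\alpha'+1$ units. This says that $\bar\Gamma_1$ or $\bar\Gamma_2$ is rich.
- The initial segment ending with the first slot of $Z$ has at least $\alpha+2\alpha'+1$ units. This says that $\bar\Gamma_1$ is rich, or that this slot has a spare $A$-unit.
- The segment $\Gamma_1$ has at least $\alpha$ units. This says that $\bar\Gamma_1$ is poor.

Any two can be met, but not all three. This is again an obstruction. □

The next lemma contains everything that Section 6 uses about scheduling. A sum of two sets denotes their Minkowski sum.

**Lemma 5.**

*(a) If distinct types $K$ and $B$ conflict at $x$ and at $x'$, then $c_B(x)=c_B(x')$.*

*(b) If in addition $B$ is a pivot and $b=c_B(x)$, then*

$$D/(x+K)+D/(x'+bB)=D/(x'+K)+D/(x+bB).\tag{2}$$

*In particular, for every type $C$, the number*

$$\delta_C(K,B)=c_C(x+K)-c_C(x+bB)$$

*is the same at all points $x$ where $K$ and $B$ conflict.*

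*(c) Let $y\ne0$ and $x+y+K\in D$. Suppose that $K$ and all types occurring in $y$ conflict with $B$ at $x$. If $K$ conflicts with $C$ at a point $x'$ where $B$ is not free, then $x+y+C\in D$.*

*(d) There are no two forks $(x;A,A';B)$ and $(x;C,C';B)$ such that each of $A,A'$ conflicts at $x$ with each of $C,C'$.*

*(e) If $(x;A,A';B)$ is a fork, and $C$ conflicts with $B$ at a point $x'$ where $A$ is not free, then $C$ is free at $x$.*

**Proof.** We first prove (b) under the assumption $c_B(x)=c_B(x')=b$. If (2) fails, then by symmetry there is a minimal vector $w$ that belongs to the left side but not to the right. Write $w=w'+C$, so that $w'$ belongs to both sides.

Take two slots with backgrounds $x$ and $x'$. Add a job of type $K$ and the jobs counted by $w'$, all free to use both slots. This block has $N_B=b$, and the spare $B$-units can be in the first slot. After a job of type $C$ is added, $b$ spare units are still possible in the second slot, but not in the first. This contradicts Lemma 4. The statement on $\delta_C$ follows by comparing the largest multiples of $C$ on the two sides of (2).

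(a) Suppose that $b=c_B(x)>c_B(x')=b'$. Then $b\ge2$, so $K$ is a pivot. If $c_K(x)=c_K(x')$, the case of (b) just proved applies with $K$ and $B$ exchanged. It gives $c_B(x+B)=c_B(x'+B)$, a contradiction. Thus one of $c_K(x),c_K(x')$ is at least 2, and there is a fork with $A=A'=K$ and pivot $B$.

Take four slots with backgrounds $x',x,x,x'$. Add one $K$-job with window $[2,3]$, and $c_K(x)$ further $K$-jobs with window $[1,4]$. They occupy a middle slot and at least one other slot. Since $b>b'$, the optimal states have their spare $B$-units in one middle slot and one outer slot, and all four choices occur.

Require one spare $B$-unit in $[1,2]$, then $b'+1$ units in $[3,4]$, and one unit in slot 4. The choices $\{1,3\}$, $\{2,4\}$ and $\{3,4\}$ meet the three pairs of conditions, and no choice meets all three. This obstruction proves (a), and hence (b) in full.

(c) The hypotheses make $B$ a pivot. Let $b=c_B(x)$ and $c=c_C(x+bB)$. Take three slots with backgrounds $x',x,x$. Add a $K$-job with window $[1,2]$, the jobs of $y$ with window $[2,3]$, and $c$ jobs of type $C$ with window $[1,3]$. Then $N_B=b$, and the spare $B$-units can be in slot 2.

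One more $C$-job can be added without lowering $N_B$. Put it in slot 1, put $K$ and $y$ in slot 2, and put the other $c$ jobs and the spare units in slot 3. By Lemma 4, the enlarged block also has a state with $b$ spare $B$-units in slot 2. In that state $K$ is in slot 1 and $y$ is in slot 3. None of the $c+1$ jobs fits into slot 1, and at most $c$ of them fit into slot 2. Hence $x+y+C\in D$.

(d) Suppose that such forks exist. Let $v=C'+jC$, where $j\ge0$ is largest with $x+v+C\in D$. Take four slots with background $x$, and add the following jobs.

| Jobs | $A$ | $A'$ | $v$ | $C$ |
|---|---|---|---|---|
| Window | $[1,3]$ | $[3,4]$ | $[2,3]$ | $[3,4]$ |

A slot can hold spare $B$-units only if none of these jobs uses it. The jobs $A'$ and $C$ occupy slots 3 and 4. The jobs $A$ and $v$ cannot both be in slot 3. Hence at most one slot is unused.

If slot 2 is unused, the schedule is forced: $A$ is in slot 1, $v+C$ in slot 3, and $A'$ in slot 4. No further $C$-job fits into these slots. If slot 1 is unused, we may put $v$ in slot 2, $A+A'$ in slot 3, and $C$ in slot 4. Now a further $C$-job fits into slot 2. This contradicts Lemma 4 for the condition that $[2,4]$ contains a spare $B$-unit.

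(e) Suppose that $C$ is not free at $x$. Put the relay between two slots with background $x'$, and add a $C$-job with window $[1,4]$. This job uses slot 1 or slot 4, independently of the state of the relay. Require a spare $B$-unit in $[1,2]$, a spare $B$-unit in slot 4, and a spare $A$-unit in $[1,2]$. The second condition leaves no spare $B$-unit in slot 1, and the third leaves none in slot 2. Any two conditions can be met, so this is an obstruction. □

## 6. The structure of environments without obstructions

Let $V$ be a nonempty set of types, partitioned into groups $G$ with integer *steps* $s_G\ge1$. The non-negative integer vectors $w$ supported on $V$ with $w(G)\le s_G$ for all $G$ form a *product of simplices*. It is *large* if $\sum_G s_G\ge2$, and a *unit simplex* otherwise. In a large product, every type is compatible with some type, possibly itself, and the graph of compatible pairs is connected.

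A *switch* is the union of two products of simplices on disjoint sets of types, its *sides*, at least one of which is large. Types on different sides are *opposite*. A *switch of $D$* is a switch of the form $D/x$.

### 6.1. Local structure

**Lemma 6.** *Fix $x$ and $B$, and suppose that the set $V$ of types $A$ occurring in forks $(x;A,A';B)$ is nonempty. Then the restriction of $D/x$ to $V$ is a large product of simplices.*

**Proof.** Call $K,C\in V$ *twins* if $x+y+K\in D\Leftrightarrow x+y+C\in D$ for all $y\ge 0$ supported on $V$. Suppose that $K$ and $C$ conflict at $x+z$, where $z\ne0$ is supported on $V$. Since $B$ is not free there, Lemma 5(c) shows that they are twins.

The relation "twins or compatible at $x$" is transitive. The only nontrivial case is that $K$ and $C$ are both compatible with a type $k\in V$. Both are then free at $x+k$. They are either compatible there, and hence at $x$, or they conflict there and are twins.

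Every class of this relation contains a compatible pair, and types in different classes conflict at $x$. By Lemma 5(d), there is only one class. Thus types that are not twins never conflict in the restriction. By Lemma 1(b), the restriction is a product over the classes of twins. Within such a class, only the total number of jobs matters. □

Let distinct types $K,C$ conflict at $x$. We call $x$ *saturated* for them if every type free at $x$ conflicts there with $K$ or with $C$. Any conflict can be saturated by adding jobs as long as both $K$ and $C$ stay free.

**Lemma 7.** *If $x$ is saturated for some pair, then $D/x$ is a unit simplex or a switch. For every fork $(x;A,A';B)$, some switch of $D$ has $A,A'$ on one side and $B$ on the other.*

**Proof.** First let $(x;A,A';B)$ be a fork with $x$ saturated for $A,B$. Let $V^+$ be the set in Lemma 6, and let $V^-$ consist of the other types free at $x$. We show that these are the sides of a switch.

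We claim that every $C\in V^-$ conflicts at $x$ with all of $V^+$. If $C$ equals $B$ or conflicts with $B$, this follows from the definition of $V^+$. Otherwise $C$ conflicts with $A$ by saturation. If the claim failed, connectivity would give compatible types $K,K'\in V^+$ such that $C$ is compatible with $K$ but conflicts with $K'$. Then $K$ and $B$ conflict at both $x$ and $x+C$. But $\delta_{K'}(K,B)$ is positive at the first point and zero at the second, contrary to Lemma 5(b).

If no two jobs with types in $V^-$ are compatible at $x$, this side is a unit simplex. Otherwise there is a fork $(x;C,C';A)$ with $C,C'\in V^-$. Apply Lemma 6 with pivot $A$, and let $V'$ be the resulting set.

We have $V'\subseteq V^-$. Indeed, compatible types lie on the same side, and the types of $V^+$ that conflict with $A$ lie in one group of step 1. A type $S\in V^-\setminus V'$ would conflict with every free type. The forks $(x;A,A';S)$ and $(x;C,C';S)$ would then contradict Lemma 5(d). Hence $V'=V^-$, and $D/x$ is a switch.

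Now let $x$ be saturated for an arbitrary pair $K,C$, and suppose that $D/x$ is not a unit simplex. If some type $k$ is compatible with $K$, the preceding argument applies to the fork $(x;K,k;C)$. The case of a type compatible with $C$ is symmetric. Otherwise $K$ conflicts with every free type, and the argument applies to $(x;k,k';K)$ for any compatible pair $k,k'$.

Finally, take any fork $(x;A,A';B)$, and saturate the conflict of $A$ and $B$ to a point $x'$. Since $\delta_{A'}(A,B)>0$, the types $A,A'$ are still compatible at $x'$. By saturation, $(x';A,A';B)$ is a fork, and the first part of the proof applies. □

### 6.2. Intersections of switches

We use the following consequence of Lemma 5(c).

> (∗) Let $K$ lie on a large side of a switch of $D$, and let $B$ be opposite to $K$. If $K$ conflicts at $x'$ with a type outside its group, then $B$ is free at $x'$.

To obtain it, choose $y$ so that $y+K$ is a maximal vector of the large side. Only types from the group of $K$ can be added to $y$ within the switch.

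**Lemma 8.** *Let $E=D/x$ be a switch.*

*(a) If $D/x'$ is a unit simplex that shares a type with $E$, then all its types lie in one group of $E$.*

*(b) If $E'=D/x'$ is a switch that shares a type with $E$, then $E$ and $E'$ have the same sides, groups and steps.*

**Proof.** (a) Suppose that a shared type $K$ lies on a large side of $E$. Let $B$ be opposite to $K$, and let $K'$ be compatible with $K$ at $x$. If $B$ were free at $x'$, then $\delta_{K'}(K,B)$ would be positive at $x$ and zero at $x'$. So $B$ is not free at $x'$, and (∗) proves the claim.

Otherwise, the shared types lie on a side of $E$ that is a unit simplex, and no type of the large side is free at $x'$. By Lemma 5(e), every type free at $x'$ is free at $x$. Hence all these types lie on the former side, which is a single group.

(b) We first record a consequence of (a). Filling a large side except for one job of a group $G$ leaves the unit simplex on $G$. Therefore:

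> (∗∗) Two types in one group on a large side of a switch of $D$ also lie in one group of every switch of $D$ that contains either of them.

Suppose that no shared type lies on a large side of $E$ or of $E'$. Take a shared type $B$, a fork $(x;A,A';B)$, and a type $C$ on the large side of $E'$. These contradict Lemma 5(e). By symmetry, we may therefore assume that a shared type $K$ lies on a large side $V^+$ of $E$. Let $V^-$ be the other side of $E$.

*Some pair in $V^+\times V^-$ is opposite in $E'$.* Take $B\in V^-$, and take $C$ opposite to $K$ in $E'$. By (∗∗), $C$ is not in the group of $K$ in $E$. By (∗), $B$ is free at $x'$. If $B$ is opposite to $K$ in $E'$, we are done.

Suppose instead that $B$ and $K$ are on the same side of $E'$. This side is large. Otherwise they would conflict at $x'$ with nothing free at $x'+K$, although $\delta_{K'}(K,B)>0$ for some $K'$. By (∗∗), they lie in different groups of $E'$. Applying (∗) to $E'$ and to the conflict of $K$ and $B$ at $x$, we find that $C$ is free at $x$. If $C\in V^-$, the required pair is $(K,C)$. If $C\in V^+$, it is $(C,B)$.

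*The switches coincide.* Let $K\in V^+$ and $B\in V^-$ now denote such a pair. In either switch, write $s_k$ for the step of the group of $k$. Then

$$\delta_k(K,B)=\begin{cases}s_k-1&\text{if $k$ is in the group of $K$,}\\ s_k&\text{if $k$ is in another group on the side of $K$,}\\ -s_k&\text{if $k$ is on the side of $B$ but not in its group,}\\0&\text{otherwise.}\end{cases}\tag{3}$$

The types compatible with $K$ are those with $\delta_k(K,B)>0$, so they are the same in both switches. They are again opposite to $B$ in both, and the argument can be repeated with each of them. By connectivity, $V^+$ is also a large side of $E'$.

By (∗), applied to the conflict of $K$ and $B$ at $x'$, every type of $V^-$ is free at $x'$. By symmetry, the second sides coincide as well. The steps agree by Lemma 5(a). Finally, (3) determines the groups as $K$ ranges over $V^+$ and $B$ over $V^-$. □

### 6.3. Global structure

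Let $E$ be a switch of $D$, with sides $V^+$ and $V^-$. By saturating conflicts and using Lemmas 7 and 8, we obtain three facts.

- **(F1)** A type of $E$ can conflict only with types in its own group and with opposite types.
- **(F2)** If two opposite types conflict at $x$, then $x+E\subseteq D$.
- **(F3)** In every fork $(x;A,A';B)$ that involves a type of $E$, both $A$ and $A'$ are opposite to $B$.

For $z\in D$ supported on $V^-$, define the *section*

$$Q(z)=\{y\ge 0\text{ supported on }V^+:\ y+z\in D\}.$$

By (F1), (F3) and Lemma 1, it is a product of polymatroids, one for each group of $V^+$.

**Lemma 9.** *Let $B\in V^-$ and $z+B\in D$. Suppose that $Q=Q(z)$ and $Q'=Q(z+B)$ differ, and let $\rho$ and $\rho'$ be their rank functions. Then $\rho(S)=\rho'(S)+s_G$ for every group $G\subseteq V^+$ and every nonempty $S\subseteq G$.*

**Proof.** There are $y\in Q'$ and a type $K$ with $y+K\in Q\setminus Q'$. For this $K$, choose $y$ maximal. If $y+k\in Q'$ for some type $k$, then $y+k+K\notin Q$ by maximality. This makes $(y+z;k,B;K)$ a fork, contrary to (F3). Hence $y$ is maximal in $Q'$ but not in $Q$.

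All maximal vectors of a polymatroid have the same size. So *every* maximal vector $y$ of $Q'$ can be extended in $Q$. At $y+z$, the type $B$ then conflicts with a type of $V^+$, and (F2) gives $y+z+E\subseteq D$. Choosing $y$ with $y(S)=\rho'(S)$, we obtain $\rho(S)\ge\rho'(S)+s_G$.

Let $y_S$ be the restriction of this vector to $S$, and put $x'=y_S+z$. Every type in $S$ conflicts with $B$ at $x'$. If the inequality were strict, there would be a vector $w$ supported on $S$ with $|w|>s_G$ and $x'+w\in D$. In particular, $B$ would be a pivot.

Let $K$ occur in $w$, and write $E=D/x$. By (2),

$$w-K\in D/(x+K)+D/(x'+bB).$$

No type of $S$ is free at $x'+bB$. Therefore $w\in E$, which contradicts $|w|>s_G$. □

**Proof of Theorem 1.** By Section 4 and Proposition 1, it remains to show that an environment without obstructions is a product of linear families.

Different switches of $D$ have disjoint sets of types by Lemma 8. By (F1) and Lemma 1(b), each of these sets gives a direct factor of $D$. The factor on the remaining types has no fork by Lemma 7. It is thus a polymatroid, which is a linear family with $q=0$.

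Consider the factor belonging to a switch with sides $V^+$ and $V^-$. Any $z\in D$ supported on $V^-$ can be reached from 0 by adding one job at a time. By Lemma 9, the distinct sections $Q(z)$ therefore form a chain

$$Q_0\subsetneq Q_1\subsetneq\dots\subsetneq Q_q.$$

From one member to the next, the rank of every nonempty subset of a group $G\subseteq V^+$ increases by $s_G$. The proof of Lemma 9 does not depend on which side is large. So the sections on $V^-$, obtained by fixing a vector on $V^+$, form a chain of the same kind.

If $Q_i$ is the first member that contains $y$, then the section obtained by fixing $y$ is $R_i=\{z:Q(z)\supseteq Q_i\}$. Every index $i$ occurs in this way. The sets $R_i$ are distinct, because every $Q_i$ is a section. Hence $R_0\supsetneq\dots\supsetneq R_q$ is the entire chain of sections on $V^-$, and its ranks on nonempty subsets of a group $G$ decrease by $s_G$ at each step.

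The factor equals $\bigcup_{i=0}^q Q_i\times R_i$. This is a linear family, with coefficient $s_G$ for the groups of $V^+$ and $-s_G$ for those of $V^-$. □

## 7. A solution to problem $U_2$, and applications

By Proposition 1, an environment that violates any part of Lemma 5 has a strongly NP-complete feasibility problem. This makes the classification easy to apply.

### 7.1. Convex functions of the resource usage

**Proof of Theorem 2.** In the first case we extend the network of Kis and Szögi (2024, Section 5). By convexity, moving a job to an empty slot does not increase the cost, so $n^2$ slots suffice.

For each slot, arrange the single types, the nonempty sets $\{k:\mu_{hk}>0\}$, and the set of all types in a tree by inclusion. Each job sends one unit of flow to the leaf of its type in a slot of its window. Flow moves towards the root, and from there to a sink along an arc of capacity $m$. The usage of a resource is a fixed multiple of the flow leaving its node, so its cost is a convex arc cost. An integral minimum cost flow gives an optimal schedule.

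For hardness, the cost function $f_h(u)=\max\{0,u-c\}$ imposes capacity $c$ on schedules of cost 0. Resources not mentioned below receive the zero cost function.

Suppose that types $A$ and $B$ require $\alpha$ and $\beta$ units of one resource, where $0<\alpha<\beta$. Fix $m\ge3$ such that $c=\alpha(m-1)+\beta\ge2\beta$, and use capacity $c$. The two types conflict at $(m-1)A$, where $c_A=1$. Let $s$ be largest such that $sA+2B$ is feasible. Then $s\le m-3$. The types also conflict at $sA+B$, where $c_A=m-1-s\ge2$. This violates Lemma 5(a).

Otherwise there are two resources and three types such that $A$ uses only the first of these resources, $A'$ uses only the second, and $B$ uses both. Take $m=3$, and let each resource accommodate two jobs. There is a fork at the point $x=B$, where $\delta_{A'}(A,B)=1$. The types $A$ and $B$ also conflict at $A+A'$, where the same difference is 0. This violates Lemma 5(b). □

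### 7.2. Application to classical scheduling problems

**Corollary 1.** *For unit-time jobs with integer release dates and deadlines, feasibility is strongly NP-complete in each of the following settings:*

*(a) any fixed number $m\ge3$ of processors, with tasks that need 1, 2 or 3 processors;*

*(b) any fixed number $m\ge2$ of machines and one resource of capacity 2, with requirements 0, 1 or 2;*

*(c) any fixed number $m\ge2$ of machines and two resources of capacity 1;*

*(d) one batching machine of capacity 2, with three job families that cannot share a batch.*

**Proof.** (a) Let $K,C,B$ have sizes $1,2,3$. Lemma 5(c) fails for $x=(m-3)K$, $y=2K$ and $x'=(m-2)K$.

(b) Let $O,A,B$ require $0,1,2$ units. The types $A$ and $B$ conflict at $(m-2)O$ and at $(m-1)O$, where $c_A$ equals 2 and 1, respectively. This violates Lemma 5(a).

(c) Let $O$ use neither resource, $A$ the first, $A'$ the second, and $B$ both. At the same two points, $\delta_{A'}(A,B)$ equals 1 and 0. This violates Lemma 5(b).

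(d) For the families $A,B,C$, the forks $(0;A,A;B)$ and $(0;C,C;B)$ violate Lemma 5(d). □

Thus $Pm|r_j,p_j=1,size_j|L_{\max}$ is strongly NP-hard for every fixed $m\ge3$. Parts (b) and (c) show that, unless P = NP, Błażewicz's result extends neither to a second resource nor to requirements of two units.

On the positive side, tasks of sizes 1 and $k$ on $m\ge k$ processors form the linear family $x_k\le i$, $x_1\le m-ki$. Two job families on identical batching machines also form a linear family, in which the mode counts the machines given to the first family.

## 8. Conclusions

We have classified the feasibility problem for unit-time jobs with time windows in every fixed finite environment. Products of linear families are solved by matroid intersection and shortest paths, and all other environments are strongly NP-complete. For convex resource costs with a fixed requirement matrix, and with the number of machines and the costs in the input, network flows solve every tractable case unless P = NP.

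These results concern unit processing times, and do not address problem $P_3$ of Kis and Szögi (2024) for longer jobs. It also remains open which individual linear families, beyond polymatroids, allow convex costs to be minimized in polynomial time.

## References

Baptiste, P., Schieber, B., 2003. A note on scheduling tall/small multiprocessor tasks with unit processing time to minimize maximum tardiness. J. Sched. 6, 395–404.

Bendotti, P., Brunod Indrigo, L., Chrétienne, P., Escoffier, B., 2024. Resource leveling: complexity of a UET two-processor scheduling variant and related problems. arXiv:2406.08104.

Bessiere, C., Katsirelos, G., Narodytska, N., Quimper, C.-G., Walsh, T., 2010. Propagating conjunctions of AllDifferent constraints. In: Proceedings of the 24th AAAI Conference on Artificial Intelligence.

Błażewicz, J., 1979. Deadline scheduling of tasks with ready times and resource constraints. Inform. Process. Lett. 8, 60–63.

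Błażewicz, J., Barcelo, J., Kubiak, W., Röck, H., 1986. Scheduling tasks on two processors with deadlines and additional resources. European J. Oper. Res. 26, 364–370.

Brucker, P., Krämer, A., 1996. Polynomial algorithms for resource-constrained and multiprocessor task scheduling problems. European J. Oper. Res. 90, 214–226.

Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D., Yannakakis, M., 1994. The complexity of multiterminal cuts. SIAM J. Comput. 23, 864–894.

Dürr, C., Hurand, M., 2011. Finding total unimodularity in optimization problems solved by linear programs. Algorithmica 59, 256–268.

Elffers, J., de Weerdt, M., 2014. Scheduling with two non-unit task lengths is NP-complete. arXiv:1412.3095.

Feder, T., 2001. Fanout limitations on constraint systems. Theoret. Comput. Sci. 255, 281–293.

Hearn, R.A., Demaine, E.D., 2009. Games, Puzzles, and Computation. A K Peters.

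Kis, T., Szögi, E., 2024. Scheduling jobs to minimize a convex function of resource usage. Comput. Oper. Res. 169, 106748.

Lichtenstein, D., 1982. Planar formulae and their uses. SIAM J. Comput. 11, 329–343.

Schrijver, A., 2003. Combinatorial Optimization: Polyhedra and Efficiency. Springer.
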